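# Diagonal in Form, Full-Matrix in Effect: When SGD Equilibria Turn Scale Vectors into Near-Optimal Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

An RMSNorm scale vector acts as a diagonal preconditioner on the matrix that follows it. But a Pre-Norm hidden space has no preferred basis, and in a random basis diagonal preconditioning gains only a constant factor on average. We show that training also chooses the basis. We study SGD on realizable data, with weight decay proportional to the learning rate, in the limit of small steps and long time. Preconditioners are compared by the constant in the standard SGD error bound after tuning the learning rate.

*First*, for Llama-type Transformers with almost every teacher, SGD reaches a second-order stationary point of an explicit potential, from almost every initialization attracted to a global minimum. *Second*, suppose that a hidden space of width $d$ is read through one scale vector. At every such point, that vector is within a factor $1+\mathcal O(\sqrt\delta+\delta\log d)$ of the best **full-matrix** input-side preconditioner, provided this error term is small. Here $\delta$ compares the scale vector's own gradient noise with the weight decay. Nothing is assumed about the spectra or eigenvectors of the weights and gradients. *Third*, suppose that many scale vectors share the space, with well-conditioned weights and comparable gradient covariances, both up to a factor $K$. Then each is within $\mathcal O(K^{5/2})$ of its own optimum, at every depth and width. Without comparability, local minima can lose a power of $d$. *Finally*, in a regression model with an isometric teacher and suitable weight decay, SGD diagonalizes the hidden covariance exactly and reduces the condition number of the readout from $\kappa$ to at most $2\sqrt\kappa$.

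## 1 Introduction

A Pre-Norm scale vector $\gamma$ can be absorbed into the next matrix, so it adds no expressivity. Wang et al. (2026) found that removing it nevertheless hurts pre-training, even after the learning rate is retuned. They explained this by preconditioning: training $W\operatorname{diag}(\gamma)$ gives each input channel its own step size. Their analysis uses isotropic inputs and equal learning rates. They contrasted this channel-wise preconditioner with the spectral preconditioner of deep linear networks (Arora et al., 2018), and left the comparison open.

The explanation has a gap. A diagonal preconditioner is useful only if the anisotropy of the problem lies along the coordinate axes, and the residual stream can be rotated without changing the network function. Why should $d$ numbers attached to arbitrary axes help?

Our answer is that the axes are learned too. The rotations provide $d(d-1)/2$ redundant degrees of freedom, stored in the surrounding weights. A scale vector adds $d$ more, and the total is the dimension of the space of positive definite matrices. The question is whether SGD makes use of them, since the resulting problem on the orthogonal group is nonconvex.

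**Our contributions** are as follows. All concern small-step SGD on realizable data, with weight decay proportional to the learning rate.

- **Selection of the basis.** (Section 2) In a random basis, the best diagonal preconditioner leaves on average at least a quarter of the unpreconditioned error constant. SGD does not keep a random basis. For almost every Transformer teacher and almost every start in the basin of the global minima, it converges to a *stable point* of an explicit potential.

- **Full-matrix optimality of one scale vector.** (Section 3.1) If a hidden space has one scale vector and that vector's own noise is small, every stable point is nearly optimal among all input-side preconditioners. The weights and the gradient covariance may be arbitrarily ill-conditioned and need not commute. This covers Transformers of any depth with a shared scale vector, and each value head under the dual normalized placement (DNP) of Wang et al.

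- **Many scale vectors.** (Section 3.2) For separate scale vectors in each layer or branch, we prove a guarantee independent of depth and width, assuming well-conditioned weights and comparable gradient covariances. A counterexample shows that comparability cannot be dropped.

- **An exact gain in conditioning.** (Section 3.3) We add anisotropic inputs and a trainable embedding to the regression model of Wang et al. For an isometric teacher and suitable weight decay, the condition number of the readout falls to at most twice its square root. Retuning a learning rate cannot change a condition number.

## 2 Understanding the Basis of Scale Vectors

**Notations.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We write $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$ and $[X,Y]=XY-YX$. The columns of an orthogonal matrix $O$ are $o_j$, and $\operatorname{Norm}(x)=\sqrt d\,x/\|x\|$. The width is $d\ge2$. Except in Appendix B.2, $\mathcal O(\cdot)$ hides only absolute constants.

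### 2.1 Diagonal Preconditioning in an Arbitrary Basis

**Setting 2.1** (A stream with $L$ scale vectors). The parameters are $\theta=(W_1,\gamma_1,\dots,W_L,\gamma_L,B,\zeta)$, where each $W_l$ has $d$ columns and $B$ has $d$ rows. Put $\Gamma_l=\operatorname{diag}(\gamma_l)$ and $A_l=W_l\Gamma_l$. The sample loss has the form $\ell(\theta;z)=\tilde\ell(A_1,\dots,A_L,B,\zeta;z)$, and for every orthogonal $O$,
$$
\tilde\ell(A_1O,\dots,A_LO,O^\top B,\zeta;z)=\tilde\ell(A_1,\dots,A_L,B,\zeta;z).\tag{1}
$$

The matrices in $B$ write to the stream, the $A_l$ read from it, and $\zeta$ collects all other parameters. There are two main examples.

- **The residual stream** of a Pre-Norm Transformer with untied embeddings satisfies (1) (Ashkboos et al., 2024). Here $B$ collects the embedding and the output projections of the blocks, and $W_l$ stacks all matrices that share $\gamma_l$. Branch-specific scale vectors increase $L$. One scale vector shared by all layers gives $L=1$.
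- **A value head under DNP** computes $\gamma\odot\operatorname{Norm}(W_Vx)$, averages over positions, and applies $W_O$. This is a stream with $B=W_V$, $W_1=W_O$ and $L=1$.

**Quality of a preconditioner.** Let $G_l=\nabla_{A_l}\tilde\ell$. A gradient step on $W_l$ changes $A_l$ by $-\eta G_l\Gamma_l^2$, so the scale vector supplies the preconditioner $P=\Gamma_l^2$. With the weight-decay parameters $\lambda,\mu$ introduced below, define
$$
C_l=\mathbb E[G_l^\top G_l]+\mu I,\qquad M_l=\lambda A_l^\top A_l,\qquad
Q_l(P)=\sqrt{\operatorname{Tr}(PC_l)\operatorname{Tr}(P^{-1}M_l)}.
$$
For singular $P$ we use the pseudoinverse.

This quantity comes from the classical analysis of preconditioned SGD. Take a convex loss whose stochastic gradients satisfy $\mathbb E\,G^\top G\preceq C_l$, and run $n$ steps from zero. The average expected excess loss over $A_l$ is at most
$$
\frac{\operatorname{Tr}(P^{-1}A_l^\top A_l)}{2\eta n}+\frac\eta2\operatorname{Tr}(PC_l).
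$$
The best $\eta$ makes this $Q_l(P)/\sqrt{\lambda n}$. Thus $Q_l$ already accounts for learning-rate tuning.

The best full-matrix value is
$$
Q_l^\star=\inf_{P\succ0}Q_l(P)=\|C_l^{1/2}M_l^{1/2}\|_*.
$$
For positive definite $C_l$ and $M_l$ it is attained when $PC_lP=M_l$. If $M_l\propto I$, this gives $P\propto C_l^{-1/2}$, the preconditioner of one-sided Shampoo (Gupta et al., 2018; Xie et al., 2025).

**Proposition 2.2** (A random basis). Replace $C_l,M_l$ by $O^\top C_lO,\,O^\top M_lO$, with $O$ Haar distributed. Then
$$
\mathbb E\inf_{P\succ0\text{ diagonal}}Q_l(P)\ \ge\ \tfrac14\,Q_l(I).
$$

A full matrix can do much better. If $M_l\propto I$ and $C_l$ has eigenvalues $i^{-\alpha}$ with $1<\alpha<2$, then $Q_l(I)/Q_l^\star$ grows like $d^{(\alpha-1)/2}$.

### 2.2 SGD Selects the Basis

We train every matrix $W$ and every scale vector $\gamma$ on fresh samples:
$$
W\leftarrow W-\eta\Big(\nabla_W\ell+\frac{\eta\lambda}2W\Big),\qquad
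\gamma\leftarrow\gamma-\epsilon\eta\Big(\nabla_\gamma\ell+\frac{\eta\mu}2\gamma\Big).\tag{2}
$$
Here $\epsilon>0$ is the relative learning rate of the scale vectors, and $\epsilon=1$ is ordinary SGD.

**Setting 2.3** (Two realizable tasks).

**(a) Language modeling.** The network is a Llama-type Transformer of any size, with softmax attention, SwiGLU, untied embeddings, and the usual positive stabilizer in each normalization. Its scale vectors may be shared, layer-specific or branch-specific, with or without DNP. Token sequences of fixed length are sampled from a teacher with the same architecture, and $\ell(\theta;z)=-\log p_\theta(z)$. We take $\lambda,\mu>0$.

**(b) Regression.** For invertible $B\in\mathbb R^{d\times d}$, let
$$
\ell=\frac12\sum_{l=1}^L\big\|W_l(\gamma_l\odot\operatorname{Norm}(Bx_l))-A_l^\star x_l-\xi_l\big\|^2.
$$
Each $A_l^\star\in\mathbb R^{c\times d}$ has full column rank. Each $x_l$ has full support on the sphere of radius $\sqrt d$, with second moment $\Sigma_l$. The $\xi_l$ are uniform on $\{\pm1\}^c$, and all these variables are independent. We take $\lambda>0$ and $\mu\ge0$.

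In both cases $C_l\succ0$ at every minimizer.

**The potential.** Let $\mathcal M$ be the set of global minimizers of $\mathcal L=\mathbb E\ell$. Let $\mathcal B$ be the set of points from which gradient flow on $\mathcal L$, with relative rate $\epsilon$ on the scale vectors, converges to a point of $\mathcal M$. On $\mathcal M$, define
$$
\mathcal E=\sum_{\text{matrices}}\big(\mathbb E\|\nabla_W\ell\|_F^2+\lambda\|W\|_F^2\big)+\sum_{\text{scale vectors}}\big(\epsilon\,\mathbb E\|\nabla_\gamma\ell\|^2+\mu\|\gamma\|^2\big).
$$
Call $\theta\in\mathcal M$ **stable** if $\mathcal E'=0$ and $\mathcal E''\ge0$ at $\theta$ along every smooth curve in $\mathcal M$. Every local minimizer of $\mathcal E$ is stable.

**Theorem 2.4** (Convergence to a stable point). Consider Setting 2.3(a) with Lebesgue-almost every teacher, or Setting 2.3(b). Then $\mathcal M$ is an analytic manifold and $\mathcal B$ is an open neighborhood of it. For almost every $\theta_0\in\mathcal B$ there is a stable point $\theta_\infty$ such that, for every $r>0$, the iterates of (2) satisfy
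$$
\lim_{T\to\infty}\limsup_{\eta\to0}\ \mathbb P\big(\|\theta_{\lfloor T/\eta^2\rfloor}-\theta_\infty\|>r\big)=0.
$$

The slow drift behind this theorem is that of Li, Wang and Arora (2022). We include weight decay and verify their manifold assumption for these models. The main work is to understand the stable points, starting from the following formula.

**Lemma 2.5** (Cost of a basis). Define
$$
m_l(u)=u^\top M_lu+\epsilon\,\mathbb E\langle A_lu,G_lu\rangle^2.
$$
Starting from $\theta\in\mathcal M$, rotate the stream by $O$, choose new gains with squares $p_{lj}>0$, and adjust each $W_l$ to preserve the network function. The new point lies in $\mathcal M$ and has
$$
\mathcal E=\text{const}+\sum_{l,j}\Big[p_{lj}\,o_j^\top C_lo_j+\frac{m_l(o_j)}{p_{lj}}\Big].\tag{3}
$$
At a stable point, every nonzero gain satisfies
$$
\gamma_{lj}^4\,(C_l)_{jj}=m_l(e_j).\tag{4}
$$

**Theoretical insight.** Without scale vectors, $p_{lj}=1$ and the second term of $m_l$ is absent. Then (3) is a sum of traces and does not depend on $O$. Scale vectors are what make the potential sensitive to the basis.

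## 3 From Diagonal to Full-Matrix Preconditioning

### 3.1 One Scale Vector

Equation (4) gives $d$ balance conditions. Full-matrix optimality requires the $d(d+1)/2$ equations $\Gamma_lC_l\Gamma_l=\lambda W_l^\top W_l$. Our main theorem shows that stability forces them to hold approximately, in nuclear norm.

**Theorem 3.1** (Near-optimality at every stable point). Let $\theta$ be a stable point in Setting 2.3, and consider a stream with $L=1$. Let $0<\delta\le1$ satisfy
$$
\epsilon\,\mathbb E(a^\top G_lv)^2\le\delta\lambda\qquad\text{for all unit vectors }a,v.\tag{5}
$$
Put $\rho=\sqrt\delta+\delta\log d$. Then
$$
\big\|\Gamma_lC_l\Gamma_l-\lambda W_l^\top W_l\big\|_*\le\mathcal O(\rho)\operatorname{Tr}(\Gamma_l^2C_l),
\qquad
Q_l^\star\ge\big(1-\mathcal O(\rho)\big)\,Q_l(\Gamma_l^2).
$$
The same conclusions hold for arbitrary $L$ and every $l$ if (5) holds for all $l$ and there are matrices $C,M$ and scalars $a_l,b_l>0$ with
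$$
a_lC\preceq C_l\preceq(1+\delta)a_lC,\qquad b_lM\preceq M_l\preceq(1+\delta)b_lM.\tag{6}
$$

Condition (5) bounds the variance of a single gradient entry, in any pair of bases. In Setting 2.3(b) it holds with $\delta=\epsilon\max_l\|\Sigma_l\|/\lambda$. In Setting 2.3(a), one can take $\delta$ proportional to $\epsilon$ on any bounded set of parameters. So for one slowly trained scale vector, the loss against the best full matrix tends to zero uniformly over such a set.

**Key mechanism.** Rotating two channels with very different gains changes the preconditioner at first order, so stationarity controls their interaction. Rotating two channels with equal gains leaves the preconditioner unchanged, and first-order conditions give essentially nothing. But rotating them while pulling their gains apart changes their interaction at second order. The proof (Appendix C.1) performs this move on all nearby pairs at once, using random signs. Treating the pairs together avoids polynomial factors of $d$.

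### 3.2 Heterogeneous Layers

In a standard Transformer, many scale vectors share one residual stream. Their covariances need not commute, so no basis is exactly optimal for all of them. The next theorem allows an arbitrary bounded mismatch.

**Theorem 3.2** (A guarantee independent of depth and width). Let $\theta$ be a stable point in Setting 2.3. Suppose there are $K\ge1$, a matrix $C$ and scalars $a_l,b_l>0$ such that, for all $l$ and all unit vectors $u$,
$$
b_l\le u^\top M_lu\le m_l(u)\le Kb_l,\tag{7}
$$
$$
a_lC\preceq C_l\preceq Ka_lC.\tag{8}
$$
Then, for every $l$,
$$
Q_l(\Gamma_l^2)\le\mathcal O(K^{5/2})\,Q_l^\star.
$$

Both assumptions are invariant under rotation, so neither presupposes a useful basis. Condition (7) holds when $A_l$ is well-conditioned and (5) holds. The common covariance $C$ may have any spectrum.

**Key mechanism.** Suppose many channels have similar variance but together have low effective rank. They then carry redundant copies of a few directions. A random rotation moves variance from some copies to others, and lowers the potential once the gains adjust. Stability therefore bounds the number of channels at each variance level by the effective rank at that level (Appendix C.2).

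**Proposition 3.3** (Without comparable covariances).

1. At a global minimizer of $\mathcal E$, condition (7) alone gives $\sum_lQ_l(\Gamma_l^2)\le\sqrt{KL}\sum_lQ_l^\star$.
2. For every $m\ge1$, Setting 2.3(b) has an instance with $d=3^m$ and $L=3m$, and a local minimizer of $\mathcal E$ satisfying (7) with $K=2$, at which $\sum_lQ_l(\Gamma_l^2)\ge d^{0.18}\sum_lQ_l^\star$.

Thus logarithmically many branches with incompatible covariances can hold the stream in a poor basis.

### 3.3 An Exactly Solvable Case

**Theorem 3.4** (Exact diagonalization and square-root conditioning). Consider Setting 2.3(b) with $L=1$, $(A^\star)^\top A^\star=I$ and $c\lambda\ne\epsilon\mu$. At every stable point, the second moment of $\operatorname{Norm}(Bx)$ is diagonal. Its entries $s_j$ are the eigenvalues of $\Sigma$, and
$$
\gamma_j^4=\frac{\lambda+\epsilon s_j}{\mu+cs_j}.
$$
Let $\kappa$ be the condition number of $\Sigma$. If $\epsilon\max_js_j\le\lambda$ and $\mu\le c\min_js_j$, then $\nabla_W^2\mathcal L$ has condition number at most $2\sqrt\kappa$. Without the scale vector, it has condition number $\kappa$ at every global minimizer.

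This theorem allows $\epsilon=1$. Suppose $W$ is then refitted to a new teacher by gradient descent with the best constant step. Each fixed reduction of the error takes $\mathcal O(\sqrt\kappa)$ steps, against order $\kappa$ in the worst case without the scale vector.

The rotation is essential. Freeze $B=I$ and take $\Sigma=\left(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right)$. The ratio $(\operatorname{Tr}\Gamma\Sigma\Gamma)^2/\det(\Gamma\Sigma\Gamma)$ is smallest at equal gains, so no scale vector improves the conditioning at all.

### 3.4 A Unified View

| Basis and assumptions | Error constant of the diagonal preconditioner |
|---|---|
| Random basis, best gains | at least $Q_l(I)/4$ on average |
| Stable point, one scale vector, small $\rho$ | at most $(1+\mathcal O(\rho))\,Q_l^\star$ |
| Stable point, any $L$, conditions (7) and (8) | at most $\mathcal O(K^{5/2})\,Q_l^\star$ |
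| Stable point, condition (7) only | the sum over $l$ can reach $d^{0.18}\sum_lQ_l^\star$ |

SOAP (Vyas et al., 2025) stores an eigenbasis and applies a diagonal method in it. In the second and third rows, the network achieves a similar effect by itself: the surrounding weights store the basis, and the scale vectors store the step sizes.

**Takeaway.** *When the hidden basis is trainable, channel-wise preconditioning can be spectral preconditioning.*

## 4 Conclusion

Scale vectors affect the basis in which a network represents its features. Under the conditions of Section 3, every stable choice of basis makes their $d$ parameters nearly as good as a full input-side preconditioner.

These results describe equilibria of small-step SGD on realizable data. They do not show that training reaches $\mathcal M$ from a standard initialization, they give no rate for the selection of the basis, and they do not cover AdamW or Muon. Outside Theorem 3.4, optimality refers to the error constant $Q_l$. We have not measured $\delta$ or $K$ in trained language models.

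---

## Appendix A Related Works

**Scale vectors.** Wang et al. (2026) prove acceleration of gradient flow for a single layer with isotropic inputs. Velikanov et al. (2026) and Hägele et al. (2026) study learnable row and column scales empirically. Qiu et al. (2026) observe very small gains on outlier channels, which agrees with Theorem 3.4 when $\epsilon\mu<c\lambda$. He et al. (2024) show that Adam produces outliers even without learnable gains, so our mechanism cannot be their only cause.

**Implicit regularization and balance.** The drift of SGD along minimizers was analyzed by Blanc et al. (2020), Damian et al. (2021), and Li, Wang and Arora (2022), whose method we follow in Appendix B.2. The closest structural results are the balance theorems of Ziyin, Xu and Chuang (2025). For scale vectors, their rescaling argument gives the diagonal condition (4). Their matrix identity requires a product of two full matrices, and their general theorem is trivial for antisymmetric generators. We obtain the off-diagonal equations from rotations and second-order stability.

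**Rotations.** Elhage et al. (2023) ask why the residual stream acquires a privileged basis. Its rotational freedom has been used for compression (Ashkboos et al., 2024) and optimizer design (Gong et al., 2026). Sweeney (2026) shows that distinct gains reduce the symmetry to signed permutations unless they are absorbed into adjacent weights.

**Mathematical ideas.** The criterion $\operatorname{Tr}(PC)+\operatorname{Tr}(P^{-1}M)$ appears in PSGD (Li, 2018). By Schur's majorization theorem, an eigenbasis minimizes any sum of a concave function over the diagonal entries. Related facts underlie factorized Schatten regularizers (Giampouras et al., 2020). Testing second-order conditions along random directions is familiar from nonconvex approaches to semidefinite programs (Mei et al., 2017).

## Appendix B Proofs in Section 2

### B.1 Proof of Proposition 2.2

Drop the index $l$. By Cauchy–Schwarz, every diagonal $P$ has
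$$
Q(P)\ge\sum_j\sqrt{o_j^\top Co_j\cdot o_j^\top Mo_j}.
$$
Write a uniform unit vector as $u=g/\|g\|$ with $g$ standard Gaussian. In an eigenbasis of $C$, concavity of the logarithm gives
$$
\mathbb E\log\frac{u^\top Cu}{\operatorname{Tr}C}\ \ge\ \mathbb E\log u_1^2\ \ge\ \mathbb E\log g_1^2-\log d\ \ge\ -1.28-\log d.
$$
The same holds for $M$; if either matrix is zero there is nothing to prove. By Jensen's inequality, each summand has expectation at least $e^{-1.28}Q(I)/d$. Finally, $e^{-1.28}>1/4$. ∎

### B.2 Proof of Theorem 2.4

Replace each $\gamma$ by $\gamma/\sqrt\epsilon$. Then (2) becomes
$$
\theta_{k+1}=\theta_k-\eta g_k-\tfrac12\eta^2\Lambda\theta_k,\qquad g_k=\nabla\ell(\theta_k;z_k),
$$
with $\Lambda$ diagonal, and $\mathcal E=\mathbb E\|\nabla\ell\|^2+\theta^\top\Lambda\theta$. All derivatives of $\ell$ are locally bounded, uniformly in $z$. Write $H=\nabla^2\mathcal L$.

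*Step I: geometry of the minimizers.* We verify three properties.

- **(G1)** $\mathcal M$ is an embedded analytic manifold with tangent space $\ker H$.
- **(G2)** On $\mathcal M$, $\mathbb E[\nabla\ell\nabla\ell^\top]=H$.
- **(G3)** On $\mathcal M$, $\mathcal E$ is analytic and has compact sublevel sets.

In Setting 2.3(a), the map $F(\theta)=(p_\theta(z))_z$ is analytic on the whole parameter space. Let $q$ be the maximal rank of $DF$. The set $Z$ where the rank is smaller is Lebesgue null. By Sard's theorem for smooth maps (Federer, 1969, Theorem 3.4.3), $F(Z)$ has zero $q$-dimensional Hausdorff measure. Outside $Z$, the map $F$ is locally a submersion onto a $q$-dimensional manifold. Hence $F^{-1}(F(Z))$ is Lebesgue null.

For a teacher $\theta_\star$ outside this set, $\mathcal M=F^{-1}(F(\theta_\star))$ avoids $Z$. By the constant rank theorem, it is an analytic manifold with tangent space $\ker DF$. On $\mathcal M$, both sides of (G2) equal $DF^\top\operatorname{diag}(1/p_{\theta_\star})DF$, which has the same kernel as $DF$. This gives (G1) and (G2). Property (G3) holds because $\mathcal M$ is closed and $\Lambda\succ0$.

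In Setting 2.3(b), a minimizer satisfies
$$
A_lBx=\frac{\|Bx\|}{\|x\|}A_l^\star x\qquad\text{for all }x\ne0.
$$
Every vector is then an eigenvector of $(A_l^\star)^+A_lB$, so $\|Bx\|/\|x\|$ is constant. Therefore
$$
\mathcal M=\{B=sO^\top,\ W_l=A_l^\star O\Gamma_l^{-1}:\ s>0,\ O\text{ orthogonal},\ \gamma_{lj}\ne0\}.\tag{9}
$$
A direction in $\ker H$, written with $\dot B=XB$, satisfies
$$
(\dot A_l+A_lX)y=\frac{y^\top Xy}{\|y\|^2}A_ly\qquad\text{for all }y\ne0.
$$
The same eigenvector argument gives $X=\sigma I+X_0$ with $X_0$ antisymmetric, and $\dot A_l=-A_lX_0$. These are exactly the tangent directions of (9), which proves (G1). Property (G2) holds because the label noise has identity covariance.

On (9), the terms of $\mathcal E$ belonging to $B$ are $h/s^2+\lambda ds^2$ for a constant $h>0$. The other terms are given by (3), with $C_l,M_l\succ0$. So $\mathcal E$ diverges when $s$ or any $|\gamma_{lj}|$ tends to $0$ or $\infty$, which proves (G3).

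*Step II: the limit map.* Let $\Psi(\theta)$ be the limit of gradient flow from $\theta\in\mathcal B$. For a smooth loss whose minimizers satisfy (G1), the basin $\mathcal B$ is an open neighborhood of $\mathcal M$ and $\Psi$ is smooth on it (Falconer, 1983; see also Li, Wang and Arora, 2022).

Since $\Psi$ is constant along the flow, $D\Psi\,\nabla\mathcal L=0$. Differentiating on $\mathcal M$ gives $D\Psi\,H=0$. As $\Psi$ fixes $\mathcal M$, it follows that $D\Psi$ is there the orthogonal projection onto the tangent space. Taking the Laplacian of the same identity gives
$$
2D^2\Psi[H]+D\Psi\,\nabla\operatorname{Tr}H=0\qquad\text{on }\mathcal M.\tag{10}
$$
By (G2), we also have $D\Psi\,\nabla\ell=0$ almost surely at each point of $\mathcal M$.

*Step III: the slow flow.* Let $y$ solve $\dot y=-\frac14\operatorname{grad}_{\mathcal M}\mathcal E(y)$ with $y(0)=\Psi(\theta_0)$. By (G3), it exists for all time. We show that $\theta_{\lfloor T/\eta^2\rfloor}\to y(T)$ in probability for each $T>0$.

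Fix a small closed neighborhood $\mathcal N\subset\mathcal B$ of $y([0,T])$. By (G1), the quantities $u=\mathcal L-\min\mathcal L$, $\|\nabla\mathcal L\|^2$ and $\|\theta-\Psi(\theta)\|^2$ are comparable on $\mathcal N$. Constants below may depend on $T$ and $\mathcal N$.

Fix a small $\alpha>0$. SGD converges to gradient flow on bounded time intervals. So after $t_1/\eta$ steps, for a suitable $t_1$, it is within $\alpha$ of $y(0)$ with probability tending to one. From then on, stop the process when it leaves $\mathcal N$ or when $u_k>\alpha$.

Before stopping, $u_{k+1}=u_k-\eta\langle\nabla\mathcal L,g_k\rangle+\mathcal O(\eta^2)$. Cubing and using Young's inequality, we get for some $c_0>0$
$$
\mathbb E[u_{k+1}^3\mid\theta_k]\le u_k^3-c_0\eta u_k^3+\mathcal O(\eta^2u_k^2+\eta^3u_k^{3/2}+\eta^4)\le u_k^3+\mathcal O(\eta^4).
$$
Initially $u=\mathcal O(\alpha^2)$. By the supermartingale maximal inequality, $u_k$ exceeds $\alpha$ within $T/\eta^2$ steps with probability $\mathcal O(\alpha^3+\eta^2/\alpha^3)$.

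Next, expand $\Psi(\theta_{k+1})$ to second order and use $D\Psi\nabla\mathcal L=0$, (G2) and (10):
$$
\Psi(\theta_{k+1})-\Psi(\theta_k)=-\tfrac14\eta^2\operatorname{grad}_{\mathcal M}\mathcal E(\Psi(\theta_k))+\mathcal O(\eta^2\sqrt\alpha+\eta^3)+\xi_k.
$$
Here $\xi_k$ is a martingale difference. Its variance is $\mathcal O(\eta^2\alpha+\eta^4)$, because $D\Psi\,\nabla\ell$ vanishes on $\mathcal M$. Doob's and Grönwall's inequalities give, up to the stopping time,
$$
\mathbb E\max_{k\le T/\eta^2}\|\Psi(\theta_k)-y(k\eta^2)\|=\mathcal O(\sqrt\alpha)+o(1).
$$
Since $\|\theta_k-\Psi(\theta_k)\|=\mathcal O(\sqrt\alpha)$, the process leaves $\mathcal N$ with probability $\mathcal O(\sqrt\alpha)+o(1)$. Now let $\eta\to0$ and then $\alpha\to0$.

*Step IV: the limit is stable.* A precompact trajectory of an analytic gradient flow converges to a critical point (Łojasiewicz, 1984). So $y(t)\to\theta_\infty$.

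For a smooth map with everywhere invertible derivative, the points that converge to a fixed point with an expanding eigenvalue form a null set (Lee et al., 2019). Applied to the time-one map of the slow flow, this shows that $\theta_\infty$ is stable for almost every $y(0)\in\mathcal M$.

Finally, $\Psi$ is a submersion near $\mathcal M$, and hence on all of $\mathcal B$ by invariance under the flow. The preimage of a null set under $\Psi$ is therefore null. ∎

### B.3 Proof of Lemma 2.5

Let $\Gamma_l'$ contain the new gains, and set $W_l'=A_lO(\Gamma_l')^{-1}$ and $B'=O^\top B$. By (1), every sample loss is unchanged. Differentiating (1) shows that $G_l$ becomes $G_lO$, that $\nabla_B\ell$ becomes $O^\top\nabla_B\ell$, and that $\nabla_\zeta\ell$ is unchanged. So the terms belonging to $B$ and $\zeta$ are constant.

Column $j$ of $W_l'$ is $A_lo_j/\gamma_{lj}'$, and its gradient is $\gamma_{lj}'G_lo_j$. The derivative with respect to $\gamma_{lj}'$ is $\langle A_lo_j,G_lo_j\rangle/\gamma_{lj}'$. Summing the corresponding terms of $\mathcal E$ gives (3). Varying one nonzero gain with $O=I$ gives (4). ∎

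The same computation applies to any subset of the channels if $O$ and the new gains leave the other channels untouched.

## Appendix C Proofs in Section 3

Changing the sign of a gain together with its column changes none of the statements, so we take all gains nonnegative. Write $p_{lj}=\gamma_{lj}^2$.

### C.1 Proof of Theorem 3.1

Condition (6) is automatic when $L=1$, so we prove the general statement. By relabeling, it suffices to treat $l=1$.

We first remove zero gains. If $\gamma_{lj}=0$, then rescaling column $j$ of $W_l$ preserves the function, and stationarity forces that column to vanish. By (6), column $j$ of every $A_{l'}$ vanishes too. By (4) and $C_{l'}\succ0$, every gain on channel $j$ is then zero. Deleting such channels changes neither side of either conclusion, since $Q_l^\star=\operatorname{Tr}\big[(M_l^{1/2}C_lM_l^{1/2})^{1/2}\big]$. We may therefore assume that all gains are positive.

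Put $\Gamma=\Gamma_1$ and
$$
\hat C=\Gamma C_1\Gamma,\qquad \hat M=\Gamma^{-1}M_1\Gamma^{-1}=\lambda W_1^\top W_1,\qquad Y=\hat C-\hat M,\qquad \tau=\operatorname{Tr}\hat C.
$$
By (4) and (5),
$$
0\le Y_{jj}\le\delta\hat M_{jj},\qquad \tau/2\le\operatorname{Tr}\hat M\le\tau.\tag{11}
$$

*Step I: the first two variations.* Let $X$ be antisymmetric and $D$ diagonal. Rotate the stream by $O(t)=e^{tX}$ and replace every $\Gamma_l$ by $\Gamma_le^{tD}$. Set
$$
\hat X=\Gamma^{-1}X\Gamma,\qquad V(t)=e^{t\hat X}e^{tD},
$$
$$
E_0(t)=\operatorname{Tr}(V^\top\hat CV)+\operatorname{Tr}(V^{-1}\hat MV^{-\top}).
$$
Let $\omega_l=\sqrt{a_lb_l/(a_1b_1)}$. Conditions (4)–(6) give
$$
p_{lj}C_l\approx\omega_lp_{1j}C_1,\qquad M_l/p_{lj}\approx\omega_lM_1/p_{1j},
$$
where $\approx$ means equality up to factors $1\pm\mathcal O(\delta)$ in the semidefinite order. Define the remainder $R$ by writing (3) along this curve as
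$$
\mathcal E(t)=\text{const}+\Big(\sum_l\omega_l\Big)\big(E_0(t)+R(t)\big).
$$

The function $R$ is entire in $t$. Let $\beta\ge\|\hat X\|+\|D\|$, and take complex $t$ with $|t|\le1/\beta$. Then $\|V\|,\|V^{-1}\|\le e$. Also $\|O(t)\|\le e$, because $X$ is normal and similar to $\hat X$, so that $\|X\|\le\|\hat X\|$.

The quadratic terms of $R$ have modulus at most
$$
\mathcal O(\delta)\big(\|\hat C^{1/2}V\|_F^2+\|\hat M^{1/2}V^{-\top}\|_F^2\big)=\mathcal O(\delta\tau).
$$
For complex $o$, splitting into real and imaginary parts in (5) gives
$$
\epsilon\,\mathbb E|(A_lo)^\top G_lo|^2\le4\delta\,\|M_l^{1/2}o\|^2\|o\|^2,
$$
so the quartic terms are also $\mathcal O(\delta\tau)$. Cauchy's estimates now give
$$
|R'(0)|=\mathcal O(\beta\delta\tau),\qquad |R''(0)|=\mathcal O(\beta^2\delta\tau).
$$

Split $\hat X=\Omega+S$ into its antisymmetric and symmetric parts. The Baker–Campbell–Hausdorff expansion gives
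$$
\log(VV^\top)=2t(S+D)+t^2\big(2[\Omega,D]+[\Omega,S]\big)+o(t^2).
$$
With $Z=\log(VV^\top)$, we have $E_0=\operatorname{Tr}(\hat Ce^Z)+\operatorname{Tr}(\hat Me^{-Z})$. Expanding to second order, stability implies
$$
|\langle Y,S+D\rangle|=\mathcal O(\beta\delta\tau),\tag{12}
$$
$$
\langle Y,\,2[\Omega,D]+[\Omega,S]\rangle+4\tau\|S+D\|^2+\mathcal O(\beta^2\delta\tau)\ge0.\tag{13}
$$

*Step II: admissible directions.* Let $y_j=\log\gamma_{1j}$. For a function $f$ and a matrix $Z$, write $(f\circ Z)_{ij}=f(y_j-y_i)Z_{ij}$. Then $\Omega=\cosh\circ X$ and $S=\sinh\circ X$. So $\Omega$ may be any antisymmetric matrix, and
$$
S=\tanh\circ\,\Omega.
$$

We need two norm bounds. First, for $f\in H^1(\mathbb R)$,
$$
\|f\circ Z\|\le\mathcal O\Big(\sqrt{\|f\|_{L^2}\|f'\|_{L^2}}\Big)\|Z\|.\tag{14}
$$
Indeed, Fourier inversion writes $f\circ Z$ as an integral of conjugates of $Z$ by diagonal unitary matrices, with weight $\hat f$. Cauchy–Schwarz gives $\|\hat f\|_{L^1}=\mathcal O(\sqrt s\,\|f\|_{L^2}+\|f'\|_{L^2}/\sqrt s)$ for every $s>0$, and we optimize $s$.

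Second,
$$
\|\tanh\circ Z\|\le\mathcal O(\log d)\|Z\|.\tag{15}
$$
To see this, write $\tanh y=-1+\int\mathbf 1\{y>s\}\operatorname{sech}^2s\,ds$. Sort the $2d$ numbers $y_i+s$ and $y_j$, and pad $Z$ with zeros. The mask $\mathbf 1\{y_j>y_i+s\}$ then becomes triangular truncation of a $2d\times2d$ matrix. Triangular truncation increases the operator norm by a factor $\mathcal O(\log d)$ (Kwapień and Pełczyński, 1970).

Set $h=\sqrt\delta$, and define
$$
\chi(y)=\min\{1,(2-|y|/h)_+\},\qquad f=(1-\chi)\coth,
$$
with $f=0$ on $[-h,h]$. The function $f-\tanh$ is $\mathcal O((h+|y|)^{-1})$, and its derivative is $\mathcal O((h+|y|)^{-2})$. So (14) and (15) give, whenever $\|U\|\le1$,
$$
\|\chi\circ U\|=\mathcal O(1),\qquad \|(\chi\tanh)\circ U\|=\mathcal O(h),\qquad \|f\circ U\|=\mathcal O(1/h+\log d).\tag{16}
$$
Choose a symmetric $U$ with $\|U\|\le1$ and $\langle Y,U\rangle=\|Y\|_*$, and put $N=\chi\circ U$.

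*Step III: channels with different gains.* Take $D=0$ and $\Omega=f\circ U$, which is antisymmetric because $f$ is odd. Then $S=U-N$, and we may take $\beta=\mathcal O(1/h+\log d)$. By (12),
$$
\langle Y,U-N\rangle=\mathcal O(\rho\tau).\tag{17}
$$

*Step IV: channels with nearly equal gains.* Let $J$ be diagonal with independent uniform signs, and take $\Omega=[J,N]$. Then $S=[J,(\chi\tanh)\circ U]$. By (16), $\|\Omega\|=\mathcal O(1)$ and $\|S\|=\mathcal O(h)$. Hence $\|[\Omega,S]\|\le c_1h$ for an absolute constant $c_1\ge1$. Take $D=c_1hJ$, so that $\beta=\mathcal O(1)$.

We have $[\Omega,J]_{ij}=-(J_{ii}-J_{jj})^2N_{ij}$. Therefore $\mathbb E[\Omega,J]=-2N_{\rm off}$, where $N_{\rm off}$ is the off-diagonal part of $N$. Averaging (13) over $J$ gives
$$
0\le-4c_1h\langle Y,N_{\rm off}\rangle+c_1h\|Y\|_*+\mathcal O(\delta\tau).
$$
By (11), the diagonal of $N$ contributes at most $\delta\tau$ to $\langle Y,N\rangle$. Thus
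$$
\langle Y,N\rangle\le\tfrac14\|Y\|_*+\mathcal O(\sqrt\delta\,\tau).
$$
Adding (17) yields $\|Y\|_*=\mathcal O(\rho\tau)$, which is the first claim.

*Step V: optimality.* The Powers–Størmer inequality (1970) states that $\|\hat C^{1/2}-\hat M^{1/2}\|_F^2\le\|\hat C-\hat M\|_*$ for positive semidefinite matrices. The substitution $P\mapsto\Gamma P\Gamma$ shows that $Q_1^\star=\|\hat C^{1/2}\hat M^{1/2}\|_*$. Therefore
$$
Q_1^\star\ge\operatorname{Tr}(\hat C^{1/2}\hat M^{1/2})\ge\frac{\operatorname{Tr}\hat C+\operatorname{Tr}\hat M-\|Y\|_*}2\ge Q_1(\Gamma^2)-\mathcal O(\rho\tau).
$$
By (11), $\tau\le\sqrt2\,Q_1(\Gamma^2)$. This proves the second claim. ∎

### C.2 Proof of Theorem 3.2

By (7), no gain vanishes. Fix $\tau>0$ and let $\mathcal I=\{j:\tau\le C_{jj}<2\tau\}$. We first prove
$$
|\mathcal I|\le\mathcal O(K^{3/2})\sum_i\min\{1,\lambda_i(C)/\tau\},\tag{18}
$$
where $\lambda_i(C)$ are the eigenvalues of $C$. In Steps I–III, all matrices are restricted to the channels in $\mathcal I$.

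*Step I: scales.* Let $\Pi$ be the spectral projection of the restricted matrix $C$ onto its eigenvalues at least $\tau$. Put $R=I-\Pi$, $r=\operatorname{Tr}\Pi$ and $\nu=r+\operatorname{Tr}(CR)/\tau$. By eigenvalue interlacing, $\nu$ is at most the sum in (18).

Let $\omega=\sum_l\sqrt{a_lb_l}$. For $j\in\mathcal I$, conditions (4), (7) and (8) give
$$
p_{lj}\le\sqrt{\frac{Kb_l}{a_l\tau}},\qquad \frac1{p_{lj}}\le\sqrt{\frac{2Ka_l\tau}{b_l}}.
$$
Consequently,
$$
\sum_lp_{lj}C_l\preceq\frac{K^{3/2}\omega}{\sqrt\tau}\,C,\qquad \sum_l\frac{Kb_l}{p_{lj}}\le\sqrt2K^{3/2}\omega\sqrt\tau.\tag{19}
$$
Define
$$
\Phi=\sum_l\sum_{j\in\mathcal I}p_{lj}(C_l)_{jj}=\sum_l\sum_{j\in\mathcal I}\frac{m_l(e_j)}{p_{lj}},\qquad \Xi=K^{3/2}\omega\sqrt\tau\,\nu.
$$
Since $\Phi\ge|\mathcal I|\,\omega\sqrt\tau$, it suffices to show that $\Phi=\mathcal O(\Xi)$.

Let $J$ be diagonal with independent uniform signs, and let $X=[J,\Pi]$. Rotate the stream by $e^{tX}$ and replace $p_{lj}$ by $p_{lj}e^{tJ_{jj}}$. We bound the expected second derivative of (3) at $t=0$.

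*Step II: the covariance terms.* For matrices with columns $z_j$ and $z_j'$, define the inner product $(Z,Z')=\sum_{l,j}p_{lj}z_j^\top C_lz_j'$, with norm $|Z|$. Then $|I|^2=|J|^2=\Phi$ and $(I,XJ)=(J,X)$. By (19),
$$
|Z|^2\le K^{3/2}\omega\tau^{-1/2}\|C^{1/2}Z\|_F^2.
$$
The covariance terms in (3) equal $|e^{tX}e^{tJ/2}|^2$. Their second derivative is
$$
2|X+J/2|^2+2(I,\,X^2+XJ+I/4)=-3\Phi+2|X+J|^2+2(I,\,X^2+I).
$$

Let $\Delta$ be the diagonal part of $\Pi$. Using $\mathbb E[J\Pi J]=\Delta$, we get
$$
X+J=J\Pi+RJ,\qquad \mathbb EX^2+I=\Delta\Pi+R(I-\Delta).
$$
Both $\mathbb E\|C^{1/2}J\Pi\|_F^2$ and $\|C^{1/2}\Delta\Pi\|_F^2$ are at most $\sum_jC_{jj}\Pi_{jj}\le2\tau r$. Both $\|C^{1/2}RJ\|_F^2$ and $\|C^{1/2}R(I-\Delta)\|_F^2$ are at most $\operatorname{Tr}(CR)$. So $\mathbb E|X+J|^2$ and $|\mathbb EX^2+I|^2$ are $\mathcal O(\Xi)$. The expected contribution of the covariance terms is therefore at most
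$$
-3\Phi+\mathcal O(\Xi+\sqrt{\Phi\Xi}).
$$

*Step III: the weight terms.* On any great circle, $m_l$ is a trigonometric polynomial of degree at most four with values in $[0,Kb_l]$. Bernstein's inequality bounds its second derivative by $16Kb_l$. Since $m_l\ge0$, its Hessian and gradient on the unit sphere satisfy
$$
\|\operatorname{Hess}m_l\|\le16Kb_l,\qquad \|\operatorname{grad}m_l(u)\|^2\le32Kb_l\,m_l(u).
$$
The second derivative of the remaining terms in (3) is
$$
\Phi+\sum_{l,j}\frac1{p_{lj}}\Big[\operatorname{Hess}m_l(e_j)[Xe_j,Xe_j]+\big\langle\operatorname{grad}m_l(e_j),(X^2-2XJ)e_j\big\rangle\Big].
$$
We have $\|X\|\le2$ and $\|X\|_F^2\le4r$, so $\|X^2-2XJ\|_F^2=\mathcal O(r)$. By (19) and Cauchy–Schwarz, this contribution is at most $\Phi+\mathcal O(\Xi+\sqrt{\Phi\Xi})$.

Stability now gives $0\le-2\Phi+\mathcal O(\Xi+\sqrt{\Phi\Xi})$. Hence $\Phi=\mathcal O(\Xi)$, which proves (18).

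*Step IV: summing over levels.* Integrate (18) against $\tau^{-1/2}d\tau$ on $(0,\infty)$. Channel $j$ contributes $(2-\sqrt2)\sqrt{C_{jj}}$ on the left, and eigenvalue $i$ contributes $4\sqrt{\lambda_i(C)}$ to the sum on the right. Thus
$$
\sum_j\sqrt{C_{jj}}\le\mathcal O(K^{3/2})\operatorname{Tr}C^{1/2}.
$$
By (4) and $(M_l)_{jj}\le m_l(e_j)$,
$$
Q_l(\Gamma_l^2)\le\sum_j\sqrt{(C_l)_{jj}\,m_l(e_j)}\le K\sqrt{a_lb_l}\sum_j\sqrt{C_{jj}}.
$$
The lower bounds in (7) and (8) give $Q_l^\star\ge\sqrt{a_lb_l}\operatorname{Tr}C^{1/2}$. Combining these three inequalities completes the proof. ∎

### C.3 Proof of Proposition 3.3

Minimizing (3) over the gains leaves $\text{const}+2F(O)$, where
$$
F(O)=\sum_{l,j}\sqrt{o_j^\top C_lo_j\cdot m_l(o_j)}.
$$

*Claim 1.* Let $O$ diagonalize $\sum_lb_lC_l$. Global minimality, Cauchy–Schwarz over $l$, and the triangle inequality for the nuclear norm give
$$
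\sum_lQ_l(\Gamma_l^2)\le F(I)\le F(O)\le\sqrt{KL}\operatorname{Tr}\Big[\Big(\sum_lb_lC_l\Big)^{1/2}\Big]\le\sqrt{KL}\sum_l\sqrt{b_l}\operatorname{Tr}C_l^{1/2}.
$$
The last sum is at most $\sum_lQ_l^\star$.

*Claim 2.* For $a=1,2,3$, let $v_a=\sqrt{2/3}\,(\cos\frac{2\pi a}3,\sin\frac{2\pi a}3)^\top$. Let $U\in\mathbb R^{2^m\times3^m}$ have columns $u_j=v_{j_1}\otimes\cdots\otimes v_{j_m}$. Then $UU^\top=I$. Let $\Pi_{k,a}$ project the $k$-th tensor factor onto $v_a^\perp$. On the manifold $\{Z:ZZ^\top=I\}$, define
$$
f(Z)=\sum_{j,k,a}\|\Pi_{k,a}z_j\|.
$$

We show that $U$ is a strict local minimizer of $f$. The terms with $a\ne j_k$ are smooth near $U$, with $\|\Pi_{k,a}u_j\|=\frac{\sqrt3}2(2/3)^{m/2}$. Since $\sum_a\Pi_{k,a}=\frac32I$, their total gradient is a multiple of $U$. It is therefore orthogonal to every tangent direction $\dot Z$.

The other terms vanish at $U$ and have directional derivative $\sum_{j,k}\|\Pi_{k,j_k}\dot z_j\|$. This is zero only if $\dot z_j=c_ju_j$ for all $j$. Tangency then requires $\sum_jc_ju_ju_j^\top=0$. The three matrices $v_av_a^\top$ are linearly independent, and so are their tensor products, so every $c_j$ is zero. The directional derivative is thus a norm on the tangent space. Hence $U$ is a strict local minimizer, and $f(U)=\sqrt3\,m\,6^{m/2}$.

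Now index the branches of Setting 2.3(b) by $l=(k,a)$. Take $A_l^\star=I$, $\lambda=1$, $\mu=0$ and $\epsilon=\sigma$. With probability $1-\sigma$, draw $x_l$ uniformly from the sphere of radius $\sqrt d$ in the range of $U^\top\Pi_{k,a}U$. Otherwise draw it uniformly from the whole sphere.

Then $F(O)$ depends only on $UO$. As $\sigma\to0$, it converges uniformly to $c_2f(UO)$, where $c_2=d/\sqrt{2^{m-1}}$. So for small $\sigma$ it has a local minimizer $O_\sigma$ with $UO_\sigma\to U$. Together with the optimal gains and the optimal $s$ in (9), this gives a local minimizer of $\mathcal E$.

At this point (7) holds with $K=1+\sigma d$. As $\sigma\to0$, we have $\sum_lQ_l(\Gamma_l^2)\to c_2f(U)$ and $\sum_lQ_l^\star\to c_2\cdot3m\,2^{m-1}$. Their ratio tends to
$$
\frac2{\sqrt3}\Big(\frac32\Big)^{m/2}>d^{0.18}.
$$
Any sufficiently small $\sigma$ proves the claim. ∎

### C.4 Proof of Theorem 3.4

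At a point of (9), the hidden second moment is $S=O^\top\Sigma O$. Since $G=-\xi(O^\top x)^\top$, we have $C=cS+\mu I$, and $m(u)=\lambda+\epsilon\,u^\top Su$ for unit $u$. With optimal gains, (3) becomes
$$
\text{const}+2\sum_j\psi(S_{jj}),\qquad \psi(s)=\sqrt{(cs+\mu)(\epsilon s+\lambda)}.
$$
The function $\psi$ is strictly concave, because $\psi''=-(c\lambda-\epsilon\mu)^2/(4\psi^3)$. By (4), the gains at a stable point are optimal, and the optimal gains vary smoothly with the rotation. So stability applies to this reduced function.

Rotate channels $i$ and $j$ through an angle $t$. The entry $S_{ii}$ changes by $2tS_{ij}+t^2(S_{jj}-S_{ii})+o(t^2)$, and $S_{jj}$ changes by the opposite amount. Stationarity gives
$$
S_{ij}\big(\psi'(S_{ii})-\psi'(S_{jj})\big)=0.
$$
If $S_{ij}\ne0$, then $S_{ii}=S_{jj}$, and the second derivative of $\sum_k\psi(S_{kk})$ is $8\psi''(S_{ii})S_{ij}^2<0$. This contradicts stability. So $S$ is diagonal, and (4) gives the formula for $\gamma_j$.

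The Hessian in $W$ is $(\Gamma S\Gamma)\otimes I_c$. Its eigenvalues are
$$
\gamma_j^2s_j=\sqrt{\frac{\lambda s_j}c}\cdot\sqrt{\frac{1+\epsilon s_j/\lambda}{1+\mu/(cs_j)}}.
$$
Under the stated bounds, the last factor lies in $[1/\sqrt2,\sqrt2]$. So the condition number is at most $2\sqrt\kappa$.

Without a scale vector, the argument for (9) still gives $B=sO^\top$ at every minimizer. The Hessian is then $(O^\top\Sigma O)\otimes I_c$, whose condition number is $\kappa$. ∎

## References

- Arora, Cohen, Hazan (2018). On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*.
- Ashkboos et al. (2024). SliceGPT: compress large language models by deleting rows and columns. *ICLR*.
- Blanc, Gupta, Valiant, Valiant (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*.
- Damian, Ma, Lee (2021). Label noise SGD provably prefers flat global minimizers. *NeurIPS*.
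- Elhage, Lasenby, Olah (2023). Privileged bases in the Transformer residual stream. *Transformer Circuits Thread*.
- Falconer (1983). Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.*
- Federer (1969). *Geometric Measure Theory*. Springer.
- Giampouras, Vidal, Rontogiannis, Haeffele (2020). A novel variational form of the Schatten-$p$ quasi-norm. *NeurIPS*.
- Gong et al. (2026). ARO: a new lens on matrix optimization for large models. arXiv:2602.09006.
- Gupta, Koren, Singer (2018). Shampoo: preconditioned stochastic tensor optimization. *ICML*.
- Hägele, Hernández-Cano, Kosson, Jaggi (2026). Improving neural network training by decoupling the magnitude and direction of weight vectors. arXiv:2606.25971.
- He, Noci, Paliotta, Schlag, Hofmann (2024). Understanding and minimising outlier features in Transformer training. *NeurIPS*.
- Kwapień, Pełczyński (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.*
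- Lee, Panageas, Piliouras, Simchowitz, Jordan, Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*
- Li, X.-L. (2018). Preconditioned stochastic gradient descent. *IEEE Trans. Neural Netw. Learn. Syst.*
- Li, Z., Wang, Arora (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.
- Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna.
- Mei, Misiakiewicz, Montanari, Oliveira (2017). Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*.
- Powers, Størmer (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.*
- Qiu et al. (2026). A unified view of attention and residual sinks. arXiv:2601.22966.
- Sweeney (2026). Signed-permutation coordinate transport for RMSNorm Transformers. arXiv:2606.31963.
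- Velikanov et al. (2026). Learnable multipliers: freeing the scale of language model matrix layers. arXiv:2601.04890.
- Vyas et al. (2025). SOAP: improving and stabilizing Shampoo using Adam. *ICLR*.
- Wang, Zhu, Fang, Li, Shen, Zhong (2026). Negligible in size, significant in effect: on scale vectors in large language models. arXiv:2605.26895.
- Xie, Wang, Reddi, Kumar, Li (2025). Structured preconditioners in adaptive optimization: a unified analysis. arXiv:2503.10537.
- Ziyin, Xu, Chuang (2025). Neural thermodynamics: entropic forces in deep and universal representation learning. arXiv:2505.12387.
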